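\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{cor}{Corollary}
\newtheorem*{assumption}{Assumption S}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A short proof of the error bound for regularized multi-task SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen, Fang, Lu and Gao that the excess misclassification error of the regularized multi-task SVM (M-SVM) is almost surely $\mathcal O((\log N)^{-s/4})$ when the Bayes rules extend to the Sobolev space $H^s(\R^d)$. We compare the M-SVM solution with one explicit function, round Taylor coefficients, and apply Hoeffding's inequality once. No covering number bound, uniform deviation inequality or approximation theorem is quoted. The argument gives the better rate $\mathcal O((\log N)^{-s/2})$ and allows an unbounded input space. The original proof tacitly uses a Gaussian kernel and a condition on the input distributions. We make both explicit, and show by examples that the theorem fails if either is dropped.
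\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ulti-task} learning fits several related prediction problems together, so that each can draw on the data of the others. A standard method is the M-SVM of Evgeniou and Pontil \cite{EP}, which penalizes the distance of every classifier from a shared function. It is natural to ask whether this coupling can keep the classifiers away from their Bayes rules. Chen et al.\ \cite[Theorem 4]{CFLG} showed that it cannot: with $N$ samples and Bayes rules that extend to $H^s(\R^d)$, the average excess misclassification error is $\mathcal O((\log N)^{-s/4})$ almost surely.

Their proof builds on the single-task theory. Zhang \cite{Zhang} bounded the excess misclassification error by the excess hinge risk. Wu and Zhou \cite{WZ} controlled the sample error by a uniform inequality for relative deviations. Zhou \cite{Zhou} estimated the covering numbers of the Gaussian reproducing kernel Hilbert space (RKHS), and Smale and Zhou \cite{SZ} estimated how well it approximates Sobolev functions. Chen et al.\ combine these four results through seven lemmas, which separate and bound a sample error, a regularization error and a frequency error.

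We know of no other published proof of the multi-task theorem. General oracle inequalities such as \cite[Theorem 7.23]{SC} offer another route, but they rest on Talagrand's inequality and still need entropy and approximation estimates as input. The elementary stability bounds \cite{BE} do not suffice. For a regularization parameter $\lambda$ they contain a term of order $1/(\lambda N)$, and in M-SVM $\lambda$ is of order $1/N$.

This paper proves the theorem directly. We choose one function $h$ of small norm that is close to the Bayes rules, and use it twice. It is a competitor in the minimization, and it also marks the few unit cubes on which the solution matters. On those cubes, rounding puts the solution in a short finite list, to which Hoeffding's inequality applies.

Most ingredients are classical. Treating the task index as an input comes from \cite{EP}. Clipping the solution to $[-1,1]$ appears in \cite{BE,CWYZ}, and comparison with a freely chosen function in \cite{SC}. Rounding Taylor coefficients goes back to Kolmogorov and Tikhomirov \cite{KT}; van der Vaart and van Zanten \cite[Lemma 4.5]{VZ09} applied it to the Gaussian RKHS. The same authors used a Fourier cut-off to obtain the exponent $s/2$ in Gaussian process regression \cite{VZ11}. Our contribution is the reduction of the theorem to these elementary steps, together with the second use of $h$, which replaces compactness.

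The statement in \cite{CFLG} needs one clarification. As printed, it allows any universal kernel and any input distributions, and in that generality it is false. Its proof quotes estimates for the Gaussian kernel on a cube, and transfers a Lebesgue $L^2$ bound to the input distributions, which is legitimate when they have bounded densities. Our hypotheses include that setting.

Section \ref{sec:method} fixes the notation and the model. Section \ref{sec:main} proves the theorem, and Section \ref{sec:cases} gives two counterexamples to the unrestricted statement. Sections \ref{sec:disc} and \ref{sec:concl} contain a discussion and the conclusions. The two lemmas are proved in the appendix.

\section{Method}\label{sec:method}

\subsection{Problem settings and notations}

Fix a number $T$ of tasks and a Borel set $X\subset\R^d$. The samples $(t_i,x_i,y_i)$ are independent copies of a triple $(t,x,y)$. Task $t$ is drawn with probability $p(t)>0$, and then $(x,y)\in X\times\{-1,1\}$ is drawn from $P_t$. Among the first $N$ samples, $m_t$ belong to task $t$. We write $\E$ for expectation over a fresh triple and $\E_z$ for the average over these $N$ samples. A tuple $f=(f_1,\dots,f_T)$ is regarded as one function $(t,x)\mapsto f_t(x)$.

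Let $\eta_t(x)=P_t(y=1\mid x)$ and $\sgn 0=1$. The Bayes rules are $f^*_t=\sgn(2\eta_t-1)$. The average misclassification error is
\[
\U(\sgn f)=\sum_{t=1}^T p(t)\,P_t\big(\sgn f_t(x)\ne y\big)=\E\,\mathbf 1(\sgn f\ne y).
\]
The letters $C,c$ denote positive constants that depend neither on $N$ nor on the sample, and may change from line to line. Hoeffding's inequality \cite{Hoeffding} states that a fixed function $F$ with $|F|\le b$ satisfies, for every $\epsilon>0$,
\begin{equation}\label{hoeffding}
\Pr(\E F-\E_zF>\epsilon)\le \exp\big(-N\epsilon^2/(2b^2)\big).
\end{equation}

\subsection{M-SVM method}

Let $K$ be a Gaussian kernel of fixed width. Dilating $X$ preserves all our hypotheses, so we take $K(x,x')=e^{-|x-x'|^2/2}$. This is the characteristic function, at $x-x'$, of the standard normal density $\varphi$ on $\R^d$. Accordingly, the RKHS $\HK$ consists of the functions on $X$ of the form
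\begin{equation}\label{rkhs}
f(x)=\operatorname{Re}\int e^{i\xi\cdot x}\psi(\xi)\,d\xi,
\qquad\text{with}\quad
\|f\|_K^2=\min_\psi\int\frac{|\psi|^2}{\varphi}<\infty,
\end{equation}
where the minimum is over all $\psi$ representing $f$ (see, e.g., \cite[Lemma 4.1]{VZ09}). Since $K(x,x)=1$, we have $|f|\le\|f\|_K$.

Let $\ell(u)=\max\{0,1-u\}$ and fix $\lambda_1,\lambda_2>0$. With the slack variables eliminated, the M-SVM of \cite{CFLG} returns the minimizer $f^z\in\HK^T$ of
\begin{equation}\label{msvm}
\E_z\,\ell(yf)+\frac{\Omega(f)}N,
\qquad
\Omega(f)=\min_{f_0\in\HK}\Big\{\lambda_1\sum_{t=1}^T\frac{m_t}N\|f_t-f_0\|_K^2+\lambda_2\|f_0\|_K^2\Big\}.
\end{equation}
Completing the square in $f_0$ gives
$\Omega(f)=\lambda_1\sum_t\frac{m_t}N\|f_t\|_K^2-\frac{\lambda_1^2}{\lambda_1+\lambda_2}\|\sum_t\frac{m_t}Nf_t\|_K^2$,
which is also the penalty in the second formulation of \cite{CFLG}. By convexity of the squared norm,
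\begin{equation}\label{penalty}
\rho\sum_t\frac{m_t}N\|f_t\|_K^2\le\Omega(f)\le\lambda_1\sum_t\|f_t\|_K^2,
\qquad \rho=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}.
\end{equation}
Almost surely every $m_t\ge1$ for all large $N$. The objective is then continuous and strongly convex, so $f^z$ exists and is unique.

\section{Asymptotic Performance of M-SVM}\label{sec:main}

\subsection{Error analysis of M-SVM}

We begin with two counting facts. A \emph{cube} is a set $k+[-\frac12,\frac12)^d$ with $k\in\mathbb Z^d$.

\begin{lemma}\label{lem:count}
The following hold with $C$ depending only on $d$.
\begin{itemize}
\item[(i)] If $h\in\HK$, at most $C\|h\|_K^2$ cubes contain a point of $X$ where $|h|\ge\frac12$.
\item[(ii)] For each cube $Q$ and each $N\ge2$ there is a list of at most $\exp(C\log^{d+1}N)$ polynomials such that every $f\in\HK$ with $\|f\|_K\le N^2$ is within $2^d/N$ of one of them, uniformly on $X\cap Q$.
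\end{itemize}
\end{lemma}

The proof is in the appendix. The next bound makes no assumption on the distributions.

\begin{theorem}\label{thm:compare}
For each $N$ let $h=h^{(N)}\in\HK^T$ be nonrandom, with $\|h_t\|_K^2\le CN^{1/4}$ for all $t$. Then, almost surely,
\[
\U(\sgn f^z)-\U(f^*)\le5\,\E|h-f^*|+\mathcal O(N^{-1/8}).
\]
\end{theorem}

\begin{proof}
Let $\pi(u)=\max\{-1,\min\{1,u\}\}$, and put
\[
\Delta=|h-f^*|,\qquad L=y\,\big(f^*-\pi(f^z)\big).
\]
Given $(t,x)$, the mean of $L$ is $|2\eta-1|\,(1-f^*\pi(f^z))$. This is at least $|2\eta-1|\,\mathbf 1(\sgn f^z\ne f^*)$, the conditional excess probability of error. Hence $\U(\sgn f^z)-\U(f^*)\le\E L$, as in \cite{Zhang}. We bound $\E L$ in three steps.

\emph{Minimality.} Pointwise, $1-y\pi(f^z)\le\ell(yf^z)$ and $\ell(yh)\le1-yf^*+\Delta$. Comparing $f^z$ with $h$ in \eqref{msvm} therefore gives
\begin{equation}\label{minimal}
\E_z(L-\Delta)\le\Omega(h)/N\le CN^{-3/4}.
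\end{equation}
Comparing $f^z$ with $0$ gives $\Omega(f^z)\le N$. By \eqref{penalty}, almost surely $\|f^z_t\|_K\le N/\sqrt\rho\le N^2$ for all $t$ and all large $N$.

\emph{Rounding.} Call a pair $(t,Q)$ active if $|h_t|\ge\frac12$ somewhere on $X\cap Q$. Let $\mathcal G_N$ consist of the functions $q(t,x)$ that vanish on the inactive pairs and, on each active pair, equal $\pi$ of a polynomial from the list for $Q$. This family is nonrandom, and $\log|\mathcal G_N|\le CN^{1/4}\log^{d+1}N$ by Lemma \ref{lem:count}. On an inactive pair $\Delta\ge\frac12$, so $|\pi(f^z)|\le2\Delta$ there. On the active pairs we use Lemma \ref{lem:count}(ii) and the fact that $\pi$ is $1$-Lipschitz. Thus some $q\in\mathcal G_N$ satisfies
\begin{equation}\label{round}
|\pi(f^z)-q|\le2\Delta+2^d/N\quad\text{everywhere.}
\end{equation}

\emph{Union bound.} The functions $F_q=y(f^*-q)-3\Delta$, $q\in\mathcal G_N$, are bounded in absolute value by $CN^{1/8}$. By \eqref{hoeffding}, the probability that $\E F_q>\E_zF_q+N^{-1/8}$ for some $q$ is at most $|\mathcal G_N|e^{-c\sqrt N}$. This is summable in $N$, so by the Borel--Cantelli lemma the event almost surely occurs only finitely often. For large $N$, the $q$ in \eqref{round} then satisfies
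\[
\E(L-5\Delta)-\frac{2^d}N\;\le\;\E F_q\;\le\;\E_zF_q+N^{-1/8}\;\le\;\E_z(L-\Delta)+\frac{2^d}N+N^{-1/8}.
\]
Now \eqref{minimal} finishes the proof.
\end{proof}

It remains to choose $h$, and only here does smoothness enter.

\begin{assumption}
For some $s>0$, each $f_t^*$ is the restriction to $X$ of a function $\tilde f_t^*\in H^s(\R^d)$. Moreover, for each $t$, either
\begin{itemize}
\item[(a)] the $x$-marginal of $P_t$ has a square-integrable Lebesgue density (for instance, a bounded one); or
\item[(b)] $s>d/2$ and $\tilde f^*_t$ is the continuous representative, the marginal being arbitrary.
\end{itemize}
\end{assumption}

\begin{lemma}\label{lem:cutoff}
Under Assumption S, for each $N\ge2$ there is a nonrandom $h\in\HK^T$ with $\|h_t\|_K^2\le CN^{1/4}$ for all $t$ and $\E|h-f^*|\le C(\log N)^{-s/2}$.
\end{lemma}

The function $h_t$ is $\tilde f_t^*$ with its high frequencies removed; see the appendix. We arrive at the main result.

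\begin{theorem}\label{thm:main}
Under Assumption S, almost surely,
\[
\U(\sgn f^z)-\U(f^*)=\mathcal O\big((\log N)^{-s/2}\big).
\]
In particular, the bound $\mathcal O((\log N)^{-s/4})$ of \cite[Theorem 4]{CFLG} holds.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:compare} to the function $h$ of Lemma \ref{lem:cutoff}.
\end{proof}

\begin{cor}
Under Assumption S, the excess misclassification error of each task is almost surely $\mathcal O((\log N)^{-s/2})$.
\end{cor}

\begin{proof}
All excess errors are nonnegative, so that of task $t$ is at most $1/p(t)$ times the average.
\end{proof}

\subsection{Important remarks}

\subsubsection{No frequency error arises}
The triples $(t_i,x_i,y_i)$ are i.i.d., and the penalty enters only through \eqref{penalty}. We therefore never compare $m_t/N$ with $p(t)$. We also avoid the regularized population minimizer of \cite{CFLG}, whose norm depends on $N$ and would have to be tracked.

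\subsubsection{A bounded input space needs even less}
If $X$ is bounded, one may declare every cube that meets $X$ active for every task. Lemma \ref{lem:count}(i) is then unnecessary, and so is the term $2\Delta$ in \eqref{round}.

\subsubsection{No case of the original argument is lost}
One could read \cite{CFLG} as treating any bounded kernel and any marginals for which its two quoted estimates hold. These say that the unit ball of $\HK$ has uniform $\epsilon$-nets of size $\exp(C\log^{d+1}(1/\epsilon))$, and that the ball of radius $R$ comes within $C(\log R)^{-s/4}$ of $f_t^*$ in $L^2(P_t)$. Under that reading neither of our lemmas is needed. Take $h$ from the second estimate with $R=N^{1/8}$, and let $\mathcal G_N$ be the clipped $T$-tuples from a $1/N$-net of the ball of radius $N^2$. The proof of Theorem \ref{thm:compare} then gives $\mathcal O((\log N)^{-s/4})$.

\section{Case studies}\label{sec:cases}

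This section is not part of the proof. It shows that the Sobolev condition alone does not imply the bound of \cite{CFLG}, so that conditions on the marginals and on the kernel are both required.

Take $T=d=1$, $X=[0,1]$, $0<s<\frac12$ and $\lambda_1=\lambda_2=2$. Then $\Omega(f)=\|f\|_K^2$ and $\|f^z\|_K\le\sqrt N$. For $j\ge0$ let $J_j=(2^{-j-1},2^{-j}]$. Let $y=f^*(x)$, where $f^*=-1$ on the left fifth of each $J_j$ and $f^*=1$ elsewhere in $X$. By scaling, an interval $I\subset[0,1]$ has $\|\mathbf 1_I\|_{H^s}\le C|I|^{1/2-s}$. Summing over $j$ shows that $f^*$, extended by zero, lies in $H^s(\R)$.

Let the marginal spread mass $w_j$ uniformly over $J_j$, where $w_0\ge w_1\ge\cdots$ and $\sum_j w_j=1$. The Bayes error is zero. If $f^z$ is continuous and has $n$ zeros in $X$, it has constant sign on all but at most $n$ of the $J_j$. Hence
\begin{equation}\label{lower}
\U(\sgn f^z)\ge\frac15\sum_{j\ge n}w_j .
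\end{equation}

For both kernels below, $f^z$ extends to an entire function; put $M(r)=\max_{|\zeta|\le r}|f^z(\zeta)|$. For both, $h=K(0,\cdot)$ has norm $1$ and takes values in $[\frac35,1]$ on $X$, so $\E[yh]\ge\frac45\cdot\frac35-\frac15>\frac14$. Minimality gives
\[
1-M(1)\le\E_z\ell(yf^z)\le1-\E_z[yh]+1/N.
\]
Thus, almost surely for all large $N$,
\begin{equation}\label{zeros}
M(1)\ge\tfrac14,\qquad 2^n\le M(5)/M(1).
\end{equation}
The first inequality follows from the strong law of large numbers. For the second, divide $f^z$ by the factors $\zeta-x_j$ of its zeros in $X$ and use the maximum principle. Each factor has modulus at most $2$ on the unit disc and at least $4$ on $|\zeta|=5$.

\subsection{A Gaussian kernel with a concentrated marginal}

Let $K$ be the Gaussian kernel and $w_j=(j+1)^{-s/8}-(j+2)^{-s/8}$. The Taylor bound \eqref{taylor} in the appendix shows that $f^z$ is entire and $M(5)\le C\sqrt N$. So $n\le C\log N$ by \eqref{zeros}, and \eqref{lower} gives
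\[
\U(\sgn f^z)\ge c(\log N)^{-s/8}.
\]
The bound $\mathcal O((\log N)^{-s/4})$ fails almost surely, although the marginal is absolutely continuous.

\subsection{A universal kernel with the uniform marginal}

Let $w_j=2^{-j-1}$, so that the marginal is uniform. Put $b_0=1$ and, for $j\ge1$, $N_j=\lceil\exp(e^{j^2})\rceil$ and $b_j=10^{-j}N_j^{-1/2}$. The RKHS of $K(x,x')=\sum_jb_j^2(xx')^j$ consists of the entire functions $\sum_jc_jb_jx^j$, with squared norm $\sum_jc_j^2<\infty$. It contains all polynomials, so $K$ is universal.

At $N=N_k$, the terms of $f^z$ of degree above $k$ sum to at most $\sum_{j>k}2^{-j}\le1$ in modulus on $|\zeta|\le5$. The maximum modulus of a polynomial of degree at most $k$ grows by a factor of at most $5^k$ from radius $1$ to radius $5$. Therefore, for large $k$,
\[
M(5)\le5^k\big(M(1)+1\big)+1\le9\cdot5^kM(1).
\]
By \eqref{lower} and \eqref{zeros}, $\U(\sgn f^z)\ge2^{-n}/5\ge5^{-k}/45$. Since $(\log N_k)^{-s/4}\le e^{-sk^2/4}$, the bound again fails almost surely.

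\section{Discussion}\label{sec:disc}

The proof can be short because the target rate is logarithmic, so that any negative power of $N$ is negligible. After clipping, the norm of $f^z$ enters only through its logarithm, and the crudest bound on it is enough. We have not optimized the exponent $1/8$, and we do not claim that $s/2$ is sharp.

The penalty $\lambda\sum_t\|f_t\|_K^2$ of independent SVMs also satisfies bounds of the form \eqref{penalty}, so Theorem \ref{thm:main} holds for it as well. This is an agreement of upper bounds only. It does not settle the conjecture of \cite{CFLG} that the two methods have the same exact rate.

\section{Conclusions}\label{sec:concl}

We have derived the almost sure error bound for M-SVM from a Fourier cut-off, a count of rounded polynomials and one union bound. The argument doubles the exponent of the original bound and does not need a bounded input space. The two examples show that the conditions left implicit in the original statement cannot simply be omitted.

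\section*{Appendix}
\subsection*{A. Proofs}

\begin{proof}[\bf The proof of Lemma \ref{lem:count}]
(i) Suppose $|h(x_j)|\ge\frac12$ at points $x_1,\dots,x_n\in X$ lying in distinct cubes. Each row of the matrix $(K(x_i,x_j))$ sums to at most $C$, because the Gaussian is summable over the cubes. The reproducing property and the Cauchy--Schwarz inequality give
\[
\frac n2\le\Big\langle h,\sum_j\sgn(h(x_j))K(x_j,\cdot)\Big\rangle_K
\le\|h\|_K\Big(\sum_{i,j}K(x_i,x_j)\Big)^{1/2}\le\|h\|_K\sqrt{Cn}.
\]
Hence $n\le4C\|h\|_K^2$.

(ii) Let $k$ be the center of $Q$. Expanding $e^{i\xi\cdot(x-k)}$ in \eqref{rkhs} gives $f(x)=\sum_\alpha a_\alpha(x-k)^\alpha$, a sum over multi-indices with real coefficients. For every $r>0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{taylor}
\sum_\alpha r^{|\alpha|}|a_\alpha|\le\int e^{r\|\xi\|_1}|\psi|\le A_r\|f\|_K,
\qquad A_r^2=\int e^{2r\|\xi\|_1}\varphi<\infty,
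\end{equation}
which also justifies the termwise integration. Round each $a_\alpha$ toward zero to a multiple of $1/N$. On $Q$ this changes the sum by at most $N^{-1}\sum_\alpha2^{-|\alpha|}=2^d/N$. By \eqref{taylor}, $|a_\alpha|\le A_2N^22^{-|\alpha|}$, so every coefficient with $2^{|\alpha|}>A_2N^3$ becomes zero. There remain $\mathcal O(\log^dN)$ coefficients, each with $\mathcal O(N^3)$ possible values.
\end{proof}

\begin{proof}[\bf The proof of Lemma \ref{lem:cutoff}]
Fix $t$. Let $u=\tilde f_t^*$, let $\hat u$ be its unitary Fourier transform, and define the real function
\[
h_t(x)=(2\pi)^{-d/2}\int_{|\xi|\le B}e^{i\xi\cdot x}\hat u(\xi)\,d\xi,\qquad B=\sqrt{\tfrac12\log N}.
\]
By \eqref{rkhs} and Plancherel's theorem,
\[
\|h_t\|_K^2\le e^{B^2/2}\|u\|_{L^2}^2=N^{1/4}\|u\|_{L^2}^2,
\qquad
\|h_t-u\|_{L^2}\le B^{-s}\|u\|_{H^s}.
\]
In case (a), the Cauchy--Schwarz inequality against the density gives $\int|h_t-f_t^*|\,dP_t\le CB^{-s}$.

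In case (b), $\hat u$ is integrable, so $u$ vanishes at infinity. Then $\{u=1\}$ and $\{u=-1\}$ are disjoint compact sets covering $X$. Before defining $h_t$, we may therefore replace $u$ by a smooth compactly supported function with the same values on $X$. Now $\hat u$ decays faster than any power, and $\sup|h_t-u|\le\int_{|\xi|>B}|\hat u|\le CB^{-s}$.

Averaging over $t$ gives $\E|h-f^*|\le CB^{-s}\le C(\log N)^{-s/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EP} T. Evgeniou and M. Pontil, ``Regularized multi-task learning,'' in \emph{Proc. 10th ACM SIGKDD Conf. Knowledge Discovery and Data Mining}, pp. 109--117, 2004.

\bibitem{CFLG} S. Chen, Z. Fang, S. Lu, and C. Gao, ``Efficacy of regularized multi-task learning based on SVM models,'' arXiv:1805.12507.

\bibitem{Zhang} T. Zhang, ``Statistical behavior and consistency of classification methods based on convex risk minimization,'' \emph{Ann. Statist.}, vol. 32, pp. 56--85, 2004.

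\bibitem{WZ} Q. Wu and D.-X. Zhou, ``Analysis of support vector machine classification,'' \emph{J. Comput. Anal. Appl.}, vol. 8, pp. 99--119, 2006.

\bibitem{Zhou} D.-X. Zhou, ``The covering number in learning theory,'' \emph{J. Complexity}, vol. 18, pp. 739--767, 2002.

\bibitem{SZ} S. Smale and D.-X. Zhou, ``Estimating the approximation error in learning theory,'' \emph{Anal. Appl.}, vol. 1, no. 1, 2003.

\bibitem{SC} I. Steinwart and A. Christmann, \emph{Support Vector Machines}. Springer, 2008.

\bibitem{BE} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, pp. 499--526, 2002.

\bibitem{CWYZ} D.-R. Chen, Q. Wu, Y. Ying, and D.-X. Zhou, ``Support vector machine soft margin classifiers: Error analysis,'' \emph{J. Mach. Learn. Res.}, vol. 5, pp. 1143--1175, 2004.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol. 14, pp. 3--86, 1959.

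\bibitem{VZ09} A. W. van der Vaart and J. H. van Zanten, ``Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth,'' \emph{Ann. Statist.}, vol. 37, pp. 2655--2675, 2009.

\bibitem{VZ11} A. W. van der Vaart and J. H. van Zanten, ``Information rates of nonparametric Gaussian process methods,'' \emph{J. Mach. Learn. Res.}, vol. 12, pp. 2095--2119, 2011.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\end{thebibliography}

\end{document}
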